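# Zero Duality Gap for All Convex Objectives: the Penalty Method on Non-Convex Sets in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We determine the closed subsets $A$ of a real Banach space on which the distance penalty method has zero duality gap for every convex lower semi-continuous objective that is finite and continuous at some point of $A$. A bounded closed set has this property if and only if it is convex or weakly compact. We also solve the same problem for arbitrary proper convex lower semi-continuous objectives. The main tool is a renorming theorem, which implies that a proper closed subset has nearest points for every equivalent norm if and only if its intersections with closed balls are weakly compact.

Keywords: Penalty method, duality gap, min-sup property, weak compactness, nearest points, strong separation

Mathematics Subject Classification: 49N15, 90C26, 46B03, 41A65

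## 1. Introduction and notation.

Throughout the article, $X$ is a real Banach space and $A\subset X$ is nonempty and closed, but possibly non-convex. We study the problem
$$(P)\qquad \text{minimize } \phi(x) \text{ over all } x\in A,$$
where $\phi$ belongs to the class $\Gamma(X)$ of proper convex lower semi-continuous functions. The penalty method replaces the constraint by a multiple of the distance $d(x,A)$. It leads to the dual problem
$$(D)\qquad \text{maximize } \inf_{x\in X}\big(\phi(x)+p\,d(x,A)\big) \text{ over all } p\ge 0 .$$
One always has $\sup(D)\le\inf(P)$, and the duality gap is zero when equality holds. The min-sup property also asks for attainment:
$$(MS)\qquad -\infty<\sup(D)=\min(P)\le+\infty .$$

Our aim is to find all the sets $A$ for which the gap is zero whatever the convex objective.

### 1.1. Known results.

Call $\phi\in\Gamma(X)$ *qualified* if it is finite and continuous at some point of $A$. Two quite different assumptions on $A$ are known to exclude a gap. The first is convexity. The following consequence of Fenchel duality is recorded in [8, Proposition 1.3]; see [1], [3] and [7] for more general convex programs.

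**Proposition 1.1.** *If $A$ is convex, then $\inf(P)=\sup(D)$ for every qualified $\phi$.*

The second is weak compactness. Ernst and Volle obtained it from their criterion of convex closedness regarding a set [8, Corollary 3.4].

**Proposition 1.2.** *If $A$ is weakly compact, then $(MS)$ holds for every $\phi\in\Gamma(X)$ which is finite somewhere on $A$.*

Necessary and sufficient conditions are available for one objective at a time: see [8] for the min-sup property, [4] for the zero duality gap, and [10] for exact penalization. They are expressed through the value function or a projected epigraph, and do not identify the sets that are suitable for all objectives.

When $\phi$ is an indicator function, the question becomes one of strong separation: which sets lie at positive distance from every closed convex set they do not meet? For *convex* sets, this was answered by Gale and Klee [9] in $\mathbb R^n$, and by Ernst, Théra and Zălinescu [6] in reflexive spaces. For bounded *weakly closed* sets, the theorem of James [11] shows that the answer is weak compactness.

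Linear functionals cannot detect whether a non-convex set is weakly closed. They all attain their infimum on the unit sphere of $\ell^2$, for instance. Accordingly, the theorem of James and its versions for functions [12]–[14] give only relative weak compactness, unless a further hypothesis is added.

### 1.2. Description of the results and plan of the article.

The answer involves two notions. We write $B$ and $B^{**}$ for the closed unit balls of $X$ and of its bidual $X^{**}$.

**Definition 1.3.** A set $S\subset X$ is *boundedly weakly compact* if $S\cap RB$ is weakly compact for every $R>0$. The set $S^\infty\subset X^{**}$ of its *asymptotic directions* consists of the weak\* cluster points of the sequences $(a_n/\|a_n\|)$, where $a_n\in S$ and $\|a_n\|\to+\infty$.

The set $S^\infty$ is empty exactly when $S$ is bounded, and it may contain $0$.

The main result, Theorem 3.1, states that the gap is zero for all qualified objectives if and only if one of the following holds:

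- $A$ is convex;
- $A$ is boundedly weakly compact, $A^\infty\subset X$, and $\overline{A-\mathbb R_+v}$ is convex for every $v\in A^\infty$.

For bounded sets, therefore, Propositions 1.1 and 1.2 describe the only two possibilities. Theorem 3.2 treats the whole class $\Gamma(X)$, and solves the strong separation problem for all closed sets in all Banach spaces.

Both theorems rest on Section 2, where we build an equivalent norm for which a given point has no nearest point in a given set (Theorem 2.1). Section 4 treats general penalty functions, for objectives with bounded sublevel sets.

### 1.3. Notation and requirements.

We regard $X$ as a subspace of $X^{**}$. The convex hull of $S$ is $\operatorname{co}S$, its norm closure is $\overline S$, and $t_+=\max(t,0)$. The distance between two sets is $d(W,S)=\inf\{\|x-y\|:x\in W,\ y\in S\}$.

We say that $W\subset X$ *grazes* $S$ if $W$ is closed and convex, $W\cap S=\emptyset$, and $d(W,S)=0$.

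A linear subspace $F\subset X^*$ is *norming* if $\sup\{\langle f,x\rangle:f\in F,\ \|f\|\le1\}$ defines an equivalent norm on $X$. We call $w\in X$ a *phantom point* of $S\subset X$ if $d(w,S)>0$ and, for some norming subspace $F$, the point $w$ lies in the $\sigma(X,F)$-closure of a bounded subset of $S$.

We use Ekeland's variational principle [5] in the following form. Let $\theta$ be a real function on a complete metric space $(\Sigma,\delta)$, continuous and bounded from below. Given $q_0\in\Sigma$ and $c>0$, there is $q\in\Sigma$ such that
$$\theta(q)+c\,\delta(q,q_0)\le\theta(q_0),\qquad \theta(q')\ge\theta(q)-c\,\delta(q,q')\quad\forall q'\in\Sigma .$$

## 2. A characterization of weak compactness by nearest points.

**Theorem 2.1.** *Let $w$ be a phantom point of a set $S\subset X$. There is an equivalent norm $N$ on $X$ such that*
$$N(x-w)>1\quad\forall x\in S,\qquad \inf_{x\in S}N(x-w)=1 .$$
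*In particular, the ball $\{x:N(x-w)\le1\}$ grazes $S$. If the norming subspace is $X^*$, one may also require that $N\le 11\|\cdot\|/d(w,S)$.*

**Proof of Theorem 2.1.** We may assume that $w=0$. Let $F$ be the norming subspace, and let $\Phi$ be the positive multiple of its unit ball for which the equivalent norm $|x|:=\sup_{f\in\Phi}\langle f,x\rangle$ satisfies $\inf_S|\cdot|=1$. If $F=X^*$, then $|\cdot|=\|\cdot\|/d(0,S)$. Fix $R$ such that $0$ lies in the $\sigma(X,F)$-closure of $\{x\in S:|x|\le R\}$.

*Step 1: a variational problem on seminorms.* For a finite nonempty set $G\subset\Phi$, put $q_G(x)=\max_{f\in G}|\langle f,x\rangle|$. Let $\Sigma$ be the closure of the convex cone generated by these seminorms, for the distance
$$\delta(q,q')=\sup_{|x|\le1}|q(x)-q'(x)| .$$
It is a complete metric space of continuous seminorms. Define
$$\theta(q)=\sup_{x\in S}\frac{1-q(x)}{|x|},\qquad q\in\Sigma .$$
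The function $\theta$ is $1$-Lipschitz. Each $q\in\Sigma$ has infimum zero on $\{x\in S:|x|\le R\}$, so $1/R\le\theta\le1$.

Let $q$ be given by Ekeland's principle with $q_0=0$ and $c=1/4$. Then $q\le4|\cdot|$. Put $\vartheta=\theta(q)$ and $M=\vartheta|\cdot|+q$, so that
$$|\cdot|/R\le M\le5|\cdot|,\qquad M\ge1\ \text{ on } S .\tag{1}$$
For every $G$ and every $\varepsilon>0$, we have $\theta(q+\varepsilon q_G)\ge\vartheta-\varepsilon/4>\vartheta-\varepsilon/2$. Hence some $x\in S$ satisfies
$$\big(M(x)-1\big)+\varepsilon\, q_G(x)<\varepsilon|x|/2 .\tag{2}$$
Both terms on the left of (2) are non-negative.

*Step 2: a minimizing sequence.* Using (2) and the compactness of finite-dimensional spheres, choose by induction finite sets $G_1\subset G_2\subset\dots\subset\Phi$ and points $x_k\in S$ such that
$$q_{G_k}(x_k)\le|x_k|/2,\qquad M(x_k)\le1+|x_k|/k,\tag{3}$$
and $q_{G_{k+1}}\ge\frac34|\cdot|$ on the linear span of $x_1,\dots,x_k$. Let $Y$ be the closed linear span of all the $x_k$, and let $(f_j)_{j\ge1}$ run through $\bigcup_kG_k$. Then
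$$\sup_j|\langle f_j,y\rangle|\ge\tfrac34|y|\qquad\forall y\in Y .\tag{4}$$
By (1) and (3), the sequence $(x_k)$ is bounded and $M(x_k)\to1$. Passing to a subsequence, we may assume that $|x_k|\to L\ge1$. Then $q(x_k)\to\kappa:=1-\vartheta L\ge0$.

*Step 3: removal of the minimizers.* Set
$$\psi(x)=\inf_{y\in Y}|x-y|+\big(q(x)-\kappa\big)_++\sum_{j\ge1}2^{-j}\big(|\langle f_j,x\rangle|-L/2\big)_+ .$$
This function is even, convex and continuous, and $0\le\psi\le6|\cdot|$. Relation (3) and dominated convergence give $\psi(x_k)\to0$.

If $\psi(x)=0$, then $x\in Y$ and $q(x)\le\kappa$, while (4) gives $|x|\le2L/3$. Thus $M(x)\le\frac23\vartheta L+\kappa<1$, and $x\notin S$. The function $h=M+\psi$ therefore satisfies
$$h>1\ \text{ on } S,\qquad h(x_k)\to1,\qquad |\cdot|/R\le h\le11|\cdot| .$$
Let $N$ be the gauge of the closed symmetric convex set $\{h\le1\}$. It is an equivalent norm, $N\le11|\cdot|$, and $N>1$ on $S$. By convexity, $h(x_k/h(x_k))\le1$, so $N(x_k)\le h(x_k)\to1$. Finally $\|x_k-x_k/N(x_k)\|\to0$, so the unit ball of $N$ grazes $S$. $\square$

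The next lemma supplies phantom points. It uses the classical fact that the kernel of an element of $X^{**}\setminus X$ is norming.

**Lemma 2.2.** *Assume that $A$ is not boundedly weakly compact. Then some $z\in X^{**}\setminus A$ lies in the weak\* closure of a bounded subset of $A$. Moreover, for any set $S$ with $A\subset S\subset X$:*

- a) *if $z\in X$ and $d(z,S)>0$, then $z$ is a phantom point of $S$, with $F=X^*$;*
- b) *if $z\notin X$, then every $w\in X$ with $d(w,S)>0$ is a phantom point of $S$.*

*In particular, $A$ has a phantom point unless $A=X$.*

**Proof of Lemma 2.2.** If the weak\* closure of $A\cap RB$ lies in $A$, then it equals $A\cap RB$, which is thus weakly compact. This gives $z$, and a) is immediate.

For b), let $F\subset X^*$ be the kernel of $z-w$. A net converging weak\* to $z$ converges to $w$ for $\sigma(X,F)$. By the Hahn–Banach theorem,
$$\sup\{\langle f,x\rangle:f\in F,\ \|f\|\le1\}=d\big(x,\mathbb R(z-w)\big)\qquad\forall x\in X .$$
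Since $X$ is closed in $X^{**}$, the projection of $X\oplus\mathbb R(z-w)$ onto $X$ is continuous. The right-hand side is therefore an equivalent norm on $X$. $\square$

We deduce that, if Moreau's proximal points exist for every equivalent norm, then the compactness used in the direct method must be present.

**Theorem 2.3.** *Let $J:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semi-continuous and bounded from below, but not necessarily convex. The following statements are equivalent:*

- i) *for every equivalent norm $N$ and every $w\in X$, the function $J+N(\cdot-w)^2$ attains its infimum;*
- ii) *every sublevel set $\{J\le\ell\}$, $\ell\in\mathbb R$, which differs from $X$ is boundedly weakly compact.*

**Proof of Theorem 2.3.** *ii) $\Rightarrow$ i).* If the infimum equals $J(w)$, it is attained at $w$. Otherwise, choose a real $\ell$ strictly between the infimum and $J(w)$. It suffices to minimize over
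$$\{x:J(x)\le\ell,\ N(x-w)^2\le\ell-\inf J\}.$$
By ii), this set is weakly compact and $J$ is weakly lower semi-continuous on it. So is $N(\cdot-w)^2$, and the infimum is attained.

*i) $\Rightarrow$ ii).* Suppose that $\{J\le\ell\}\ne X$ is not boundedly weakly compact. By Lemma 2.2 it has a phantom point, which we take to be $0$. Choose a real $\mu$ with $\ell<\mu<J(0)$, and set
$$x'=\frac{x}{\sqrt{\mu-J(x)}}\quad\text{when } J(x)<\mu,\qquad S=\{x':J(x)<\mu\}.$$
The closed set $\{J\le\mu\}$ misses $0$ and the denominators are bounded, so $d(0,S)>0$. On $\{J\le\ell\}$ the denominators are at least $\sqrt{\mu-\ell}$. Hence $0$ is a phantom point of $S$.

Let $N$ be given by Theorem 2.1. When $J(x)<\mu$, the quantity
$$J(x)+N(x)^2-\mu=\big(\mu-J(x)\big)\big(N(x')^2-1\big)$$
is positive, and it takes arbitrarily small values. When $J(x)\ge\mu$, we also have $J(x)+N(x)^2>\mu$, because $J(0)>\mu$. So the infimum of $J+N^2$ equals $\mu$ and is not attained. $\square$

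Taking for $J$ the indicator function of $A$, we obtain a converse to the usual existence criterion for nearest points (see [2] for the theory with a fixed norm).

**Corollary 2.4.** *Assume that $A\ne X$. Every point of $X$ has a nearest point in $A$ for every equivalent norm if and only if $A$ is boundedly weakly compact.*

## 3. A characterization of the zero duality gap property in the general case.

**Theorem 3.1.** *Let $A$ be a nonempty closed subset of a real Banach space $X$. The following statements are equivalent:*

- i) *$\inf(P)=\sup(D)$ for every qualified $\phi\in\Gamma(X)$;*
- ii) *$A$ is convex, or else $A$ is boundedly weakly compact, $A^\infty\subset X$, and $\overline{A-\mathbb R_+v}$ is convex for every $v\in A^\infty$.*

**Theorem 3.2.** *Let $A\neq X$ be a nonempty closed subset of a real Banach space $X$. The following statements are equivalent:*

- i) *$\inf(P)=\sup(D)$ for every $\phi\in\Gamma(X)$, infinite values being allowed;*
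- ii) *$d(W,A)>0$ for every nonempty closed convex set $W$ disjoint from $A$;*
- iii) *$A$ is boundedly weakly compact, $A^\infty\subset X$, and $A-\mathbb R_+v=X$ for every $v\in A^\infty$.*

The proofs require four lemmas. The first one serves for sufficiency.

**Lemma 3.3.** *Assume that $A$ is boundedly weakly compact and $A^\infty\subset X$. If $\phi\in\Gamma(X)$ and $\sup(D)<\inf(P)$, then there is $v\in A^\infty$ such that*
$$\phi(y+\tau v)\le\phi(y)\qquad\forall y\in X,\ \tau\ge0 .\tag{5}$$

**Proof of Lemma 3.3.** Fix a real $r$ with $\sup(D)<r<\inf(P)$. Choose $x_n$ with $\phi(x_n)+n\,d(x_n,A)\le r$, and $a_n\in A$ with $\|x_n-a_n\|\le2d(x_n,A)$. Since $\phi$ has a continuous affine minorant, there is a constant $c$ such that
$$\|x_n-a_n\|\le c\,(1+\|x_n\|)/n .\tag{6}$$

Suppose that $(x_n)$ has a bounded subsequence. The corresponding $a_n$ have a weak cluster point in $A$. By (6), it is also a weak cluster point of $(x_n)$, so $\phi\le r$ there. This contradicts $r<\inf(P)$.

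Thus $\|x_n\|\to+\infty$. By (6), $\|a_n\|\to+\infty$ and $x_n/\|x_n\|-a_n/\|a_n\|\to0$. So $(x_n/\|x_n\|)$ has a weak cluster point $v\in A^\infty$. Let $\phi(y)$ be finite, and put $t_n=\tau/\|x_n\|$. The points $(1-t_n)y+t_nx_n$ cluster weakly at $y+\tau v$. For large $n$, the value of $\phi$ at these points is at most $(1-t_n)\phi(y)+t_nr$. Weak lower semi-continuity gives (5). $\square$

The second lemma produces grazing sets at infinity. Its induction over growing balls is modelled on the proof of the Banach–Dieudonné theorem.

**Lemma 3.4.** *Let $S\subset X$ be boundedly weakly compact, $v\in S^\infty$, $b\in X$ and $\rho\ge0$. If $b+\rho B^{**}+\mathbb R_+v$ misses $S$, then some set containing $b+\rho B$ grazes $S$.*

**Proof of Lemma 3.4.** In this proof, $X^{**}$ carries its weak\* topology. Fix a net $(a_\alpha)$ in $S$ with $\|a_\alpha\|\to+\infty$ and $a_\alpha/\|a_\alpha\|\to v$. For a compact convex set $K\subset X^{**}$ and $x\in X$, put
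$$K[x]=\operatorname{co}(K\cup\{x\}),\qquad T(K)=K+\mathbb R_+v .$$
The first set is compact and convex, and the second is closed and convex.

*Claim.* If an open set $V$ contains $T(K)\cap jB^{**}$, then it contains $T(K[a_\alpha])\cap jB^{**}$ for all sufficiently large $\alpha$.

Otherwise, along a subnet, there are points
$$u_\alpha=(1-t_\alpha)y_\alpha+t_\alpha a_\alpha+\tau_\alpha v\in jB^{**}\setminus V,$$
with $y_\alpha\in K$, $t_\alpha\in[0,1]$ and $\tau_\alpha\ge0$. We take $\tau_\alpha=0$ if $v=0$. The vectors $t_\alpha a_\alpha+\tau_\alpha v$ are bounded.

It follows that $t_\alpha\|a_\alpha\|$ and $\tau_\alpha$ are eventually bounded. This is clear if $v=0$. If $v\ne0$, apply a functional $f\in X^*$ with $\langle v,f\rangle=1$, for which $\langle f,a_\alpha\rangle\ge\|a_\alpha\|/2$ eventually.

Hence $t_\alpha\to0$, and a subnet of $(u_\alpha)$ converges to a point of $T(K)$. This point lies in the closed set $jB^{**}\setminus V$, a contradiction. The claim is proved.

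Starting from $K_0=b+\rho B^{**}$, we construct increasing compact convex sets $K_k$ and open sets $V_k$, $k\ge1$, such that:

- a) $T(K_k)\cap S=\emptyset$;
- b) the weak\* closure of $V_k$ misses $S\cap kB$;
- c) $T(K_k)\cap jB^{**}\subset V_j$ for $1\le j\le k$;
- d) $d(T(K_k)\cap X,S)\le1/k$.

Let $K=K_{k-1}$. The sets $T(K)\cap kB^{**}$ and $S\cap kB$ are compact and disjoint, so the first has an open neighborhood $V_k$ satisfying b). The claim provides $a\in S$ such that $T(K[a])\cap jB^{**}\subset V_j$ for all $j\le k$.

Since $b\in K$, the sets $K^s=K[b+s(a-b)]$ increase from $K$ to $K[a]$ as $s$ runs through $[0,1]$. The set $T(K^0)$ misses $S$, whereas $T(K^1)$ meets it. A fine subdivision of $[0,1]$ therefore contains points $s<s'$, with $(s'-s)\|a-b\|\le1/k$, such that $T(K^s)$ misses $S$ while $T(K^{s'})$ contains some $x\in S$.

Set $K_k=K^s$. Then a) and c) hold. For some $t\in[0,1]$, the point $x-t(s'-s)(a-b)$ belongs to $T(K^s)\cap X$, which gives d).

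Let $W$ be the norm closure of $\bigcup_k(T(K_k)\cap X)$. It is convex and contains $b+\rho B$, and $d(W,S)=0$ by d). If $x\in W$ and $j>\|x\|$, then c) shows that $x$ is a limit of points of $V_j$. By b), $x\notin S$. $\square$

The indicator function of a set grazing $A$ gives an infinite gap, but it is not qualified. The last two lemmas produce a qualified objective instead.

**Lemma 3.5.** *Let $C\subset X$ be nonempty and convex, and let $Z\subset X$ be closed and disjoint from $A$. Assume that, for some $a\in A$, $r>0$ and $t_0\in\,]0,1]$,*
$$(1-t)C+t(a+rB)\subset Z\qquad\forall t\in[0,t_0].\tag{7}$$
*Then there is a qualified $\phi\ge0$ which vanishes on $C$ and satisfies $\inf_A\phi\ge t_0$. Its domain is bounded if $C$ is bounded.*

**Proof of Lemma 3.5.** Let $\phi$ be the function whose epigraph is the closure of the convex set
$$\{(x,\tau):\exists\, t\in[0,1],\ t\le\tau,\ x\in(1-t)C+t(a+rB)\}.$$
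Then $\phi\in\Gamma(X)$ is non-negative and vanishes on $C$, and its domain is bounded if $C$ is. It is at most $1$ on $a+rB$, hence continuous at $a$. If $\phi(x)<t_0$, then (7) and the closedness of $Z$ give $x\in Z$, so $x\notin A$. $\square$

**Lemma 3.6.** *Let $b\in\operatorname{co}A$ and $\eta>0$. Assume that, for every compact set $Q$ with $0\in Q\subset\eta B$, some set $W$ having $b$ in its interior grazes $A+Q$. Then there is a qualified $\phi\ge0$ with $\inf_A\phi>0$ which vanishes on a set at distance zero from $A$. In particular, $\sup(D)=0<\inf(P)$. If the sets $W$ can be chosen bounded, then $\phi$ can be chosen with bounded domain.*

**Proof of Lemma 3.6.** Write $b$ as a convex combination $\sum_{i=1}^m\lambda_ia_i$ of points of $A$. Equip the linear span of the vectors $a_i-b$ with an inner product $(\cdot\,|\,\cdot)$ whose closed unit ball $Q$ lies in $\eta B$. Denote its norm by $|\cdot|_2$.

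Let $W$ correspond to $Q$, and choose $r>0$ with $b+rB\subset W$. As $Q$ is compact, convex and symmetric, the set $Z=W+Q$ grazes $A$.

Since $\sum_i\lambda_i(a_i-b)=0$, the convex sets $Q_i=\{u\in Q:(u\,|\,a_i-b)\le0\}$ cover $Q$. So, for some $i$, the convex set $C=W+Q_i$ is at distance zero from $A$. There is $t_0\in\,]0,1]$ such that, for all $u\in Q_i$ and $t\in[0,t_0]$,
$$|(1-t)u+t(a_i-b)|_2^2\le(1-t)^2+t^2|a_i-b|_2^2\le1 .$$
For such $u$ and $t$, and for $y\in W$ and $e\in rB$, we obtain
$$(1-t)(y+u)+t(a_i+e)=\big[(1-t)y+t(b+e)\big]+\big[(1-t)u+t(a_i-b)\big]\in W+Q .$$
This is (7) with $a=a_i$, and Lemma 3.5 applies. $\square$

**Proof of Theorem 3.1.** *ii) $\Rightarrow$ i).* By Proposition 1.1, only the second alternative needs a proof. Suppose that $\phi$ is qualified and that $\sup(D)<r<\inf(P)$ for some real $r$. Let $v$ be given by Lemma 3.3.

Let $K$ be the closed convex hull of $A$. Since $d(\cdot,K)\le d(\cdot,A)$, Proposition 1.1 applied to $K$ yields $y\in K$ with $\phi(y)<r$. Moving $y$ slightly towards a point of $A$ at which $\phi$ is finite and continuous, we may assume that $\phi$ is continuous at $y$.

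The closed convex set $\overline{A-\mathbb R_+v}$ contains $A$, hence $y$. Thus $\phi(a-\tau v)<r$ for some $a\in A$ and $\tau\ge0$. By (5), $\phi(a)<r$, a contradiction.

*i) $\Rightarrow$ ii).* Assume that ii) fails. Then $A$ is not convex, so $(\operatorname{co}A)\setminus A\neq\emptyset$. It suffices to verify the hypothesis of Lemma 3.6.

*Case 1: $A$ is not boundedly weakly compact.* Take $z$ as in Lemma 2.2.

If $z\notin X$, choose any $b\in(\operatorname{co}A)\setminus A$, and set $\eta=d(b,A)/2$. For each $Q$, the point $b$ is a phantom point of $A+Q$. Theorem 2.1 provides a ball of an equivalent norm, centered at $b$, which grazes $A+Q$.

If $z\in X$, set $\eta=d(z,A)/2$. By Mazur's theorem, there is $b\in\operatorname{co}A$ with $\|b-z\|<\eta/11$. For each $Q$, we have $d(z,A+Q)\ge\eta$, and $z$ is a phantom point of $A+Q$ with $F=X^*$. Theorem 2.1 provides an equivalent norm $N\le11\|\cdot\|/\eta$ such that $\{N(\cdot-z)\le1\}$ grazes $A+Q$. The point $b$ is interior to this ball.

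In both situations the sets $W$ are bounded.

*Case 2: $A$ is boundedly weakly compact.* There is $v\in A^\infty$ such that either $v\notin X$, or $v\in X$ and $\overline{A-\mathbb R_+v}$ is not convex. We claim that
$$d(b+\mathbb R_+v,A)>0\quad\text{for some } b\in\operatorname{co}A.\tag{8}$$

If $v\notin X$, any $b\in(\operatorname{co}A)\setminus A$ will do, because
$$d(b+\tau v,A)\ge\max\{\tau\, d(v,X),\ d(b,A)-\tau\|v\|\}\qquad\forall\tau\ge0 .$$
If $v\in X$ and (8) fails, then $\operatorname{co}A\subset\overline{A-\mathbb R_+v}$. The latter set then equals the convex set $\overline{\operatorname{co}A-\mathbb R_+v}$, contrary to the choice of $v$. This proves (8).

Choose $\eta>0$ with $2\eta<d(b+\mathbb R_+v,A)$. For each $Q$, the set $S=A+Q$ is boundedly weakly compact, $v\in S^\infty$, and $b+\eta B^{**}+\mathbb R_+v$ misses $S$. Lemma 3.4 provides the required set $W$. $\square$

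**Proof of Theorem 3.2.** *i) $\Rightarrow$ ii).* The indicator function of a set grazing $A$ would give $\sup(D)=0$ and $\inf(P)=+\infty$.

*ii) $\Rightarrow$ iii).* No set grazes $A$. By Lemma 2.2 and Theorem 2.1, $A$ is boundedly weakly compact. Let $v\in A^\infty$. Lemma 3.4 with $\rho=0$ shows that $b+\mathbb R_+v$ meets $A$ for every $b\in X$. Taking $b\notin A$ gives $v\in X$, and then $A-\mathbb R_+v=X$.

*iii) $\Rightarrow$ i).* Suppose that $\sup(D)<\inf(P)$, and let $v$ be given by Lemma 3.3. There is $y\in X$ with $\phi(y)<\inf(P)$. The half-line $y+\mathbb R_+v$ meets $A$, which contradicts (5). $\square$

**Corollary 3.7.** *Let $A$ be nonempty, closed and bounded. The duality gap is zero for every qualified objective if and only if $A$ is convex or weakly compact. If $A$ is not convex, this is also equivalent to the validity of $(MS)$ for every $\phi\in\Gamma(X)$.*

**Proof of Corollary 3.7.** Here $A^\infty=\emptyset$, so the first assertion is Theorem 3.1. If $A$ is non-convex and weakly compact, Theorem 3.2 gives a zero gap for every $\phi\in\Gamma(X)$. The infimum of $\phi$ over $A$ is attained by weak lower semi-continuity, and $(MS)$ follows. The converse is immediate. $\square$

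**Remark 3.8.** In a non-reflexive space, a closed set with nonempty interior satisfies the conditions of Theorem 3.1 only if it is convex. Also, the conditions of Theorem 3.2 can hold for an unbounded set only if $X$ is reflexive. Indeed, $X$ is then the union of the weakly compact sets $(A\cap nB)-[0,n]v$, and Baire's theorem applies.

**Remark 3.9.** The conditions at infinity already matter in $\mathbb R^2$. The complement of an open disc satisfies those of both theorems. The set $\mathbb Z\times\{0\}$ satisfies only those of Theorem 3.1, and $\mathbb Z^2$ satisfies neither.

**Remark 3.10.** Qualified objectives cannot be replaced in Corollary 3.7 by everywhere continuous ones. Let $A$ be the unit sphere of $\mathbb R\times\ell^2$, normed by $|t|+\|y\|_2$. It is neither convex nor weakly compact.

Let $\phi$ be convex, finite and continuous, and let $r>\sup(D)$. By the estimate (6) and the boundedness of $A$, there are points $x_n$ with $\phi(x_n)\le r$ and $\|x_n\|\to1$. By symmetry, we may assume that their first coordinates are non-negative. Put $e=(2,0)$ and fix $s\in\,]0,1[$. For large $n$, the segment from $(1-s)x_n$ to $(1-s)x_n+se$ crosses $A$. Hence
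$$\inf(P)\le(1-s)r+s\max\{\phi(0),\phi(e)\}.$$
Letting $s\to0$ shows that the gap is zero.

## 4. An application of Theorem 3.1 to general penalty functions.

A constraint $G(x)\in K$ is usually penalized through a residual, such as $g(x)=d(G(x),K)^2$. When $G$ is Lipschitz on bounded sets, this residual is uniformly continuous on bounded sets. No other regularity is needed below.

**Theorem 4.1.** *Let $g:X\to[0,+\infty[$ be uniformly continuous on bounded sets, and assume that $A=\{g=0\}$ is not convex. For $\phi\in\Gamma(X)$, put*
$$\mu(\phi)=\lim_{p\to+\infty}\ \inf_{x\in X}\big(\phi(x)+p\,g(x)\big).$$
*The following statements are equivalent:*

- i) *$\mu(\phi)=\inf_A\phi$ for every qualified $\phi$ with bounded domain;*
- ii) *$-\infty<\mu(\phi)=\min_A\phi\le+\infty$ for every $\phi\in\Gamma(X)$ with bounded sublevel sets;*
- iii) *every bounded sequence $(x_n)$ with $g(x_n)\to0$ has a weak cluster point in $A$.*

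**Proof of Theorem 4.1.** *iii) $\Rightarrow$ ii).* The function $\phi$ has bounded sublevel sets and a continuous affine minorant, so it is bounded from below. Thus $-\infty<\mu(\phi)\le\inf_A\phi$, and we may assume that $\mu(\phi)$ is finite. Choose $x_n$ with $\phi(x_n)+n\,g(x_n)\le\mu(\phi)+1/n$. This sequence is bounded and $g(x_n)\to0$. It has a weak cluster point $a\in A$, and $\phi(a)\le\mu(\phi)$.

*ii) $\Rightarrow$ i)* is immediate.

*i) $\Rightarrow$ iii).* Suppose first that $A$ is not boundedly weakly compact. Case 1 in the proof of Theorem 3.1 gives a qualified $\phi\ge0$ with bounded domain and $\inf_A\phi>0$, which vanishes on a bounded set $C$ at distance zero from $A$. Uniform continuity yields $\inf_Cg=0$. Hence $\mu(\phi)=0$, contrary to i). So $A$ is boundedly weakly compact.

Now let $(x_n)$ be bounded with $g(x_n)\to0$, and let $z\in X^{**}$ be one of its weak\* cluster points. It suffices to prove that $z\in A$. Suppose not. Fix $a\in A$ and $R>0$ such that $RB$ contains $a+B$ and all the $x_n$.

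The set $A\cap RB$ is weak\* compact. So there is a weak\* continuous seminorm $q$ on $X^{**}$ for which the closed set
$$Z=\{x\in RB:q(x-z)\le2\}$$
misses $A$. The convex set $C=\{x\in RB:q(x-z)\le1\}$ contains $x_n$ for infinitely many $n$, so $\inf_Cg=0$. As $q(\cdot-z)$ is bounded on $a+B$, relation (7) holds with $r=1$ and a small $t_0>0$. Lemma 3.5 gives a qualified $\phi$ with bounded domain and $\mu(\phi)=0<\inf_A\phi$, again contrary to i). $\square$

## 5. Conclusions

Theorems 3.1 and 3.2 identify, in every real Banach space, the closed sets on which the distance penalty method has no duality gap, for all qualified objectives and for all of $\Gamma(X)$ respectively.

For bounded non-convex sets, the weak compactness assumed in [8, Corollary 3.4] is necessary. A zero gap for all qualified objectives then forces attainment. Convex sets behave differently: the unit ball of $c_0$ has no gap for any qualified objective, although some linear functionals do not attain their infimum on it.

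The objectives that are merely finite somewhere on $A$ form an intermediate class. Corollary 3.7 settles this class when $A$ is bounded and non-convex. We have not characterized the convex or the unbounded sets that are suitable for it.
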